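# Memorizing Discriminators – How Many Samples Escape a Higher-order Gradient Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

An order-$m$ gradient penalty on a GAN discriminator assigns no cost to polynomials of degree below $m$. The Poly-WGAN of Asokan and Seelamantula takes $m\approx n/2$ in dimension $n$ and omits these polynomials. We determine how much data is needed to retain them. For uniform data on the sphere and $n^{\Omega(1)}\le m\le O(n)$, there is a sharp threshold at $N_*=L/(n\ln m)$ samples, where $L$ is the dimension of the polynomial space. Below it, a discriminator with zero penalty ranks the training samples above every other point of the sphere, and an optimal discriminator exists only if the generator copies the training set. Above it, the largest share of the true distribution that a moment-matching generator can contain is $1-\sqrt{N_*/N}+o(1)$. For Gaussian data we find the threshold exactly when $m=o(n)$, and up to constants when $m\approx n/2$. The proofs also give the sharp number of random zeros that a nonnegative form of such degree can have. This number is exponentially larger than sums of squares allow, and smaller than the dimension count by the factor $\ln m$.

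## 1 Introduction

A generative adversarial network (GAN) trains a generator, with output distribution $p_g$, against a discriminator $D$ that compares $p_g$ with the data distribution $p_d$ (Goodfellow et al., 2014). The Wasserstein loss (Arjovsky et al., 2017) is linear in $D$. Whether it has a minimizer therefore depends on how $D$ is regularized.

**Gradient Penalties and Polyharmonic Discriminators:** Penalties on derivatives of $D$ are a standard choice (Gulrajani et al., 2017; Mroueh et al., 2018). Asokan and Seelamantula (2023) penalize $\int\|\nabla^mD\|_2^2$ and solve the Euler–Lagrange equation by a polyharmonic radial basis function (RBF) expansion plus a polynomial of degree below $m$. They recommend $m\approx\lceil n/2\rceil$. Since the polynomial then has exponentially many coefficients, their Poly-WGAN sets it to zero.

**Nonnegative Polynomials with Prescribed Zeros:** For even $t$, a sum of squares that is homogeneous of degree $t$ in $n$ variables can vanish on exactly $\binom{n+t/2-1}{t/2}-n$ generic lines (Blekherman et al., 2015). Conversely, each zero of a nonnegative form is a double zero. For $t\ge5$, no nonzero form has $\frac1n\binom{n+t-1}{t}$ or more generic double zeros (Alexander and Hirschowitz, 1995). At $t\approx n/2$ these bounds grow roughly as $1.87^n$ and $2.60^n$. We know of no earlier work that closes this gap.

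### 1.1 Our Motivation

Suppose that a nonnegative polynomial $P$ of degree below $m$ vanishes exactly on the training set. The discriminator $-sP$ pays no penalty, and as $s\to\infty$ it drives the loss to $-\infty$ against any generator that produces new samples. Omitting the polynomial hides this obstruction. **How many samples can the null space of the penalty memorize? How much of the true distribution can a generator retain once memorization fails?** The answers determine when Poly-WGAN can be improved to an exact solution of its own sample objective.

### 1.2 The Proposed Approach

We answer both questions with martingales that reveal one sample at a time. The first builds a polynomial with a maximum at each sample. Its increments have almost isotropic covariance, which gives the sharp constant. The second builds a positive density with almost the empirical moments, and rules out memorization well before the linear constraints exhaust the polynomial space. The two constructions meet at the same sample size. Preliminaries and related work appear in Appendices A and B, and the proofs in Appendices C–E.

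## 2 Poly-WGAN on a Finite Dataset

Let $x_1,\dots,x_N$ be independent samples from $p_d$, with empirical distribution $\hat p_N$. For a compactly supported $p_g$, the discriminator loss is
$$
\mathcal L(D)=\mathbb E_{p_g}[D]-\mathbb E_{\hat p_N}[D]+\lambda_d\int_{\mathcal X}\|\nabla^mD\|_2^2\,dx .
$$
Here $\lambda_d>0$, and $\mathcal X$ is $\mathbb R^n$ or a convex body containing both supports. Write $\mathcal P^n_{m-1}$ for the polynomials of degree below $m$. Call $p_g$ **feasible** if $\mathbb E_{p_g}[P]=\mathbb E_{\hat p_N}[P]$ for all $P\in\mathcal P^n_{m-1}$.

**Proposition 2.1.** *If $p_g$ is not feasible, then $\inf_D\mathcal L(D)=-\infty$. If $p_g$ is feasible and $2m>n$, an **optimal discriminator** exists.*

A **memorizer** is a polynomial in $\mathcal P^n_{m-1}$ that vanishes at the samples and is positive elsewhere on the support of $p_d$. For spherical data we also consider the **retained share**
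$$
w_N=\max\{w\ge0:\ \text{some feasible }p_g\text{ satisfies }p_g\ge w\,p_d\}.
$$

## 3 The Memorization Threshold

Throughout, $\gamma\in(0,1)$ is fixed, $n^\gamma\le m\le n/\gamma$, and $n\to\infty$. This range includes $m=\lceil n/2\rceil$. We write w.h.p. for "with probability tending to one."

### 3.1 Spherical Data

**Theorem 3.1.** *Let $p_d$ be uniform on the unit sphere in $\mathbb R^n$. The **memorization threshold** is*
$$
N_*=\frac{L}{n\ln m},\qquad L=\binom{n+m-2}{m-1}+\binom{n+m-3}{m-2},
$$
*in the following sense.*

*(a) If $\limsup N/N_*<1$, then w.h.p. a memorizer exists and $\hat p_N$ is the only feasible generator.*

*(b) If $\liminf N/N_*>1$, then w.h.p. no memorizer exists. If $N/N_*\to\alpha\in(1,\infty)$, then*
$$
w_N\longrightarrow 1-\alpha^{-1/2}\quad\text{in probability.}
$$

Here $L$ is the dimension of $\mathcal P^n_{m-1}$ restricted to the sphere.

### 3.2 Gaussian Data

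A nonnegative polynomial on $\mathbb R^n$ has even degree. In this subsection, let $t$ be the largest even integer below $m$.

**Theorem 3.2.** *Let $p_d$ be any nondegenerate Gaussian, and put $N_*=\binom{n+t}{t}/(n\ln m)$. For each $\epsilon\in(0,1)$ there is $C=C(\gamma,\epsilon)$ with the following properties.*

*(a) If $N\le(1-\epsilon)N_*/(1+m/n)$, then w.h.p. a memorizer exists and $\hat p_N$ is the only feasible generator.*

*(b) If $N\ge(1+\epsilon)(1+Cm/n)N_*$, then w.h.p. no memorizer exists, and some feasible generator has a smooth density.*

For homogeneous polynomials, the constant is exact over the whole range of orders.

**Theorem 3.3.** *Put $N_*=\binom{n+t-1}{t}/(n\ln t)$, and draw $N$ independent uniform lines through the origin. If $\limsup N/N_*<1$, then w.h.p. some **nonnegative form** of degree $t$ vanishes exactly on these lines. If $\liminf N/N_*>1$, then w.h.p. no nonzero nonnegative form of degree $t$ vanishes on all of them.*

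## 4 Interpreting the Threshold

At the recommended order, $N_*=(3\sqrt3/2)^{n+o(n)}$. Below this threshold, no choice of $\lambda_d$, polynomial term or generator architecture gives the sample objective a minimizer, unless $p_g=\hat p_N$. The RBF expansion remains a usable discriminator, but cannot be completed to an optimal one. Above the threshold, for $2m>n$, there are generators that produce new samples and admit an optimal discriminator.

The logarithm has a simple heuristic explanation. A sum of $N$ unit-height polynomial peaks has background variance $N/L$. Each peak has width about $m^{-1/2}$, so the sphere has about $m^{n/2}$ nearly independent locations. The largest background value should thus be
$$
\sqrt{2(N/L)\ln m^{n/2}}=\sqrt{N/N_*}.
$$
The background overtakes the peaks at $N=N_*$. Appendix C shows that making the peaks exact costs nothing to first order. Appendix D shows that no other polynomial does better.

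## 5 Discussion and Conclusions

We located the sample size at which the null space of a higher-order penalty stops memorizing, and found the limiting retained share beyond it. Positivity lowers the threshold below the dimension count by an unbounded factor. We have not determined the Gaussian constant when $m$ is proportional to $n$. The results are asymptotic and concern the variational problem, so they do not say whether a trained network finds a memorizer.

## References

- J. Alexander and A. Hirschowitz. Polynomial interpolation in several variables. *J. Algebraic Geom.*, 1995.
- M. Arjovsky, S. Chintala and L. Bottou. Wasserstein generative adversarial networks. *ICML*, 2017.
- S. Asokan and C. S. Seelamantula. Data interpolants – that's what discriminators in higher-order gradient-regularized GANs are. arXiv:2306.00785, 2023.
- K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere*. Springer, 2012.
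- N. Bansal, D. Dadush and S. Garg. An algorithm for Komlós conjecture matching Banaszczyk's bound. *FOCS*, 2016.
- G. Blekherman, S. Iliman and M. Kubitzke. Dimensional differences between faces of the cones of nonnegative polynomials and sums of squares. *IMRN*, 2015. arXiv:1305.0642.
- E. Candès and C. Fernandez-Granda. Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.*, 2014.
- Y. de Castro and F. Gamboa. Exact reconstruction using Beurling minimal extrapolation. *J. Math. Anal. Appl.*, 2012.
- D. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.*, 2009.
- H. García, C. Hernández, M. Junca and M. Velasco. Compressive sensing and truncated moment problems on spheres. arXiv:1710.09496, 2017.
- I. Goodfellow et al. Generative adversarial nets. *NeurIPS*, 2014.
- I. Gulrajani et al. Improved training of Wasserstein GANs. *NeurIPS*, 2017.
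- J.-P. Kahane and J. Peyrière. Sur certaines martingales de Benoit Mandelbrot. *Adv. Math.*, 1976.
- B. Kivva and A. Potechin. Exact nuclear norm, completion and decomposition for random overcomplete tensors via degree-4 SOS. arXiv:2011.09416, 2020.
- S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 2015.
- Y. Mroueh et al. Sobolev GAN. *ICLR*, 2018.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- B. Reznick. On Hilbert's construction of positive polynomials. arXiv:0707.2156, 2007.

# Appendix

## A Mathematical Preliminaries

Put
$$
h=\tfrac12n\ln m,\qquad\theta=1/\ln n,\qquad\delta=e^{-\ln^2n}.
$$
A quantity is *tiny* if it is $n^{-\omega(1)}$, and *negligible* if it is $e^{-\omega(n)}$. Constants $c,C>0$ depend only on fixed parameters. Estimates are uniform in points and time indices.

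**Spherical Harmonics:** The standard facts used here are in Atkinson and Han (2012). Let $\sigma$ be uniform measure on the unit sphere $S\subset\mathbb R^n$. Since $1-(a\cdot b)^2$ has a Beta$(\frac{n-1}2,\frac12)$ distribution,
$$
\sigma\{b:1-(a\cdot b)^2\le r\}\le r^{(n-1)/2}.\tag{1}
$$
Let $t\in\{m-1,m-2\}$, and let $\mathcal Y_j$ be the harmonics of degree $j$. Their dimensions satisfy, for $j<t$,
$$
\frac{d_j}{d_{j+1}}=\frac{(2j+n-2)(j+1)}{(2j+n)(j+n-2)}\le q:=\frac t{t+n-3}\le1-c.\tag{2}
$$
Let $W$ be either the *full* space $\bigoplus_{j=1}^t\mathcal Y_j$ or, for even $t$, the *even* space $\mathcal Y_2\oplus\mathcal Y_4\oplus\dots\oplus\mathcal Y_t$. Its dimension $\Lambda$ satisfies $e^{ct}\le\Lambda\le e^{Cn}$.

Give $W$ the norm $|f|^2=\Lambda\int f^2d\sigma$. Evaluation at $a$ is represented by a unit vector $k_a$, and
$$
\int k_ak_a^*\,d\sigma=I/\Lambda,\qquad\langle k_a,k_b\rangle=\rho(a\cdot b),\qquad\rho=\sum_j\frac{d_j}{\Lambda}G_{j,n}.
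$$
Here $G_{j,n}$ is the Gegenbauer polynomial normalized by $G_{j,n}(1)=1$.

**Lemma A.1.** *We have $\mu:=\rho'(1)\asymp t$ and, on $[-1,1]$,*
$$
|\rho^{(l)}(s)|\le Ct^le^{-ct(1-s^2)}\quad(0\le l\le3),\qquad\rho(s)\le1-c\min\{1,t(1-s^2)\}.\tag{3}
$$
*If $W$ is full, and $t$ is odd or $t/n$ is bounded below, then also*
$$
\rho\le1-c\quad\text{on }[-1,0].\tag{4}
$$

*Proof.* By (2), degrees below $t/2$ have total weight at most $Ce^{-ct}$. Laplace's formula states that $G_{j,n}(s)=\mathbb E(s+i\sqrt{1-s^2}\,\zeta)^j$, where $\zeta$ is a coordinate of a uniform point on $S^{n-2}$. Hence
$$
|G_{j,n}(s)|\le(1-p)e^{-j(1-s^2)/4}+p,\qquad p=\mathbb P(\zeta^2>\tfrac12)\le e^{-cn}.
$$
Together with $G_{j,n}'=\frac{j(j+n-2)}{n-1}G_{j-1,n+2}$, this gives (3) and $\mu\asymp t$.

Under the last hypothesis, odd degrees have weight at least $c$, so $\rho(-1)\le1-c$. Use $|\rho'|\le Ct$ within a small multiple of $1/t$ of $-1$, and (3) on the rest of $[-1,0]$. ∎

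Define $\Phi_a:\mathbb R\oplus a^\perp\to W$ by $\Phi_a^*f=(f(a),\mu^{-1/2}\nabla f(a))$, using the tangential gradient. Differentiating the kernel shows that $\Phi_a$ is an isometry. Thus $X_a=\Phi_a\Phi_a^*$ is a projection of rank $n$. Since $\int|\nabla f|^2\le t(t+n-2)\int f^2$,
$$
\int X_a\,d\sigma\preceq CnI/\Lambda.\tag{5}
$$

**Lemma A.2.** *There is $\tau=e^{-h+o(h)}$ such that, for all $a\in S$ and $f\in W$,*
$$
\sigma\{b:\|\Phi_a^*\Phi_b\|>\delta\}\le\tau,\qquad\sigma\{b:|\Phi_b^*f|>2\sqrt\delta\,|f|\}\le\tau .
$$

*Proof.* Call $a,b$ close if $1-(a\cdot b)^2\le\ln^3n/t$. Otherwise (3) gives $\|\Phi_a^*\Phi_b\|\le Cte^{-c\ln^3n}\le\delta$. By (1), the points close to $a$ have measure at most $e^{-h+o(h)}$.

For the second bound, let $|f|=1$, and take $l$ pairwise non-close points of the set. The ranges of their maps $\Phi_b$ contain unit vectors $\xi_i$ with $\langle\xi_i,f\rangle>2\sqrt\delta$. Then $4\delta l^2\le|\sum\xi_i|^2\le l+\delta l^2$, so $l\le1/\delta$. Every point of the set is close to a member of a maximal such family, and $1/\delta=e^{o(h)}$. ∎

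**Martingale Inequalities:** We use the Bernstein form of Theorem 3.4 of Pinelis (1994). If Hilbert-valued martingale differences satisfy $|Y_j|\le A$ and $\sum\mathbb E_{j-1}|Y_j|^2\le V$, then
$$
\mathbb P\Big(\max_l\Big|\sum_{j\le l}Y_j\Big|\ge z\Big)\le2\exp\Big(-\frac{z^2}{2V+2Az/3}\Big).\tag{6}
$$
It has two consequences for sequences of length $N\le\Lambda\le e^{Cn}$.

**(M)** Let $y_j$ be martingale differences with $|y_j|\le2$ and $\mathbb E_{j-1}y_jy_j^*\preceq2I/\Lambda$. Let $A_j$ be predictable linear maps, and let $\kappa>0$ be deterministic. With probability at least $1-e^{-n^3}$, for every $l$,
$$
\max_{j\le l}\|A_j\|_{\rm HS}\le\kappa\quad\Longrightarrow\quad\Big|\sum_{j\le l}A_jy_j\Big|\le n^4\kappa .
$$
To see this, replace $A_j$ by zero when its Hilbert–Schmidt norm exceeds $\kappa$. Then apply (6) with $A=2\kappa$ and $V=2\kappa^2$.

**(T)** Let $Y_j$ be real martingale differences with $|Y_j|\le C$. Suppose that $Y_j$ is tiny outside an adapted event, called a *jump*, of conditional probability at most $\tau$. Let $Y_j'$ equal $Y_j$ off the jump and zero on it. If $\sum\mathbb E_{j-1}(Y_j')^2\le V$ and $z,V\in[n^{-10},C]$, then
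$$
\mathbb P\Big(\Big|\sum Y_j'\Big|\ge z\Big)\le2e^{-(1-o(1))z^2/(2V)},\qquad\mathbb P(\text{at least }k\text{ jumps})\le(N\tau)^k.
$$
Centering the $Y_j'$ changes their sum by at most $CN\tau$, so the first bound follows from (6). The second is a union bound.

## B Related Works

**Certificates and Moments:** Certifying an atomic measure by an interpolating polynomial is standard (de Castro and Gamboa, 2012), as is building it from kernels and their derivatives (Candès and Fernandez-Granda, 2014). García et al. (2017) study moment recovery on spheres. Kivva and Potechin (2020) construct exact certificates for $n^{d/2}/\operatorname{polylog}n$ random components of a tensor of fixed order $d$. Lemma E.1 uses Hilbert's perturbation method, as presented by Reznick (2007).

**Random Polytopes and Walks:** The form $L/(2h)$ of our threshold parallels the weak neighborliness threshold of Donoho and Tanner (2009). Their projection is random, whereas our moment map is deterministic. Controlling the covariance of a constrained walk and freezing large coordinates are ideas from discrepancy theory (Bansal et al., 2016; Lovett and Meka, 2015). Appendix D uses a Riesz product, with a fractional-moment estimate familiar from multiplicative cascades (Kahane and Peyrière, 1976).

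## C Construction of the Discriminator

**Proposition C.1.** *Fix $z\ge1$ and $0<\alpha<z^2$. Suppose that $W$ is even or satisfies (4). Let $a_1,\dots,a_N$ be independent uniform points of $S$, with $N\le\alpha\Lambda/(2h)$. Then w.h.p.:*

1. *Values and tangential gradients of elements of $W$ can be prescribed freely at the $a_i$.*
2. *Some $Q\in W$ has a nondegenerate local maximum of value $1$ at each $a_i$, and satisfies $Q<z$ at all other points, except the $-a_i$ when $W$ is even.*

### C.1 The Recursion

Note that $Nn/\Lambda\le C\theta$. Define a positive map on operators by
$$
\mathcal M(Z)=\Lambda\int X_bZX_b\,d\sigma(b).
$$
By (5), $\mathcal M(I)\preceq CnI$.

At time $j$ we have a subspace $V_j$ with orthogonal projection $\Gamma_j$, a linear map $B_j:W\to V_j$, and a polynomial $Q_j=\sum_{i\le j}y_i$. Initially $V_0=W$, $B_0=I$ and $Q_0=0$. Put
$$
\Sigma_j=\sum_{i\le j}\mathbb E_{i-1}y_iy_i^*,\qquad\mathcal E_j=\mathcal M(Q_jQ_j^*-\Sigma_j).
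$$
Let $\Pi_j$ be the spectral projection of $\mathcal E_j$ on $[-\theta,\theta]$. Call $a$ *admissible* if
$$
|\Phi_a^*Q_j|\le\theta^{1/4},\qquad\|\Phi_a^*B_j\Pi_j\Phi_a-I\|\le1/n .
$$
For such $a$, with $e=(1,0)$, set
$$
v_a=(\Phi_a^*B_j\Pi_j\Phi_a)^{-1}(e-\Phi_a^*Q_j),\qquad u_a=B_j\Pi_j\Phi_av_a ,
$$
and let $R_a$ project orthogonally onto the range of $\Gamma_j\Phi_a$. For other $a$, set $u_a=0$ and $R_a=0$.

Let $\bar u$ and $\bar R$ be the $\sigma$-averages, and put $T_a=(I-R_a)(I-\bar R)^{-1}$. The inverse exists by (8) below. With $a=a_{j+1}$, update
$$
V_{j+1}=V_j\cap\ker R_a,\qquad B_{j+1}=T_aB_j,\qquad y_{j+1}=u_a-T_a\bar u .
$$
Since $T_a$ averages to $I$, both $B_j$ and $Q_j$ are martingales. Also, $T_a$ maps $V_j$ into $V_{j+1}$.

If $a$ is admissible, then $V_{j+1}=V_j\cap\ker\Phi_a^*$ and $\Phi_a^*Q_{j+1}=e$. Later increments lie in $V_{j+1}$ and preserve this identity.

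### C.2 Covariance of the Increments

We prove inductively that
$$
\|B_j\|\le1+C\theta,\qquad|y_j|\le2,\qquad\mathbb E_{j-1}y_jy_j^*\preceq(1+C\sqrt\theta)I/\Lambda.\tag{7}
$$
Each step uses only $\|B_j\|\le3/2$ and $\Sigma_j\preceq2NI/\Lambda$, so the constants do not accumulate.

For admissible $a$ and a unit vector $v$,
$$
1-1/n\le\langle\Gamma_j\Phi_av,B_j\Pi_j\Phi_av\rangle\le\tfrac32|\Gamma_j\Phi_av|.
$$
The singular values of $\Gamma_j\Phi_a$ are therefore at least $1/2$, and $R_a$ has rank $n$. Using (5) and $T_a-I=(\bar R-R_a)(I-\bar R)^{-1}$, we obtain
$$
R_a\preceq4\Gamma_jX_a\Gamma_j,\qquad\|\bar R\|\le\frac{Cn}\Lambda,\qquad\int|(T_a-I)f|^2d\sigma\le\frac{Cn}\Lambda|f|^2.\tag{8}
$$
In particular, $\|B_{j+1}\|\le(1+Cn/\Lambda)^{j+1}\le1+C\theta$.

Let $|f|=1$ and $g=\Pi_jB_j^*f$. By the choice of $\Pi_j$,
$$
\Lambda\int\langle g,X_aQ_j\rangle^2d\sigma=\langle g,\mathcal E_jg\rangle+\langle g,\mathcal M(\Sigma_j)g\rangle\le C\theta .
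$$
For admissible $a$ we have $\Phi_av_a=k_a-X_aQ_j+\Phi_ar_a$, with $|r_a|\le C/n$. The triangle inequality and (5) give
$$
\|\langle f,u_a\rangle\|_{L^2(\sigma)}\le\frac{|g|+C\sqrt\theta+Cn^{-1/2}}{\sqrt\Lambda}\le\frac{1+C\sqrt\theta}{\sqrt\Lambda}.
$$
Hence $|\bar u|\le2/\sqrt\Lambda$. Writing $y_{j+1}=(u_a-\bar u)-(T_a-I)\bar u$ and applying (8) proves the covariance bound.

Finally, $|u_a|\le1+o(1)$, which completes (7). For admissible $a$ we also have $\langle u_a,k_a\rangle=1-Q_j(a)=1-o(1)$. Thus
$$
|y_{j+1}-k_{a_{j+1}}|=o(1)\quad\text{if }a_{j+1}\text{ is admissible.}\tag{9}
$$

For fixed $\xi$ with $|\xi|\le C$, apply Lemma A.2 to $\Pi_jB_j^*\xi$. It shows that $\langle\xi,y_{j+1}\rangle$ is tiny outside an event of conditional probability at most $\tau$. So (T) applies to $\langle\xi,Q_j\rangle$ with $V=C/h$. If $|\xi|=1$, it applies with $V=(1+o(1))\alpha/(2h)$.

### C.3 Admissibility of the Samples

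Fix $a$ and $j$, and let $\xi,\xi'$ be unit vectors in the range of $\Phi_a$. Each of the following three estimates fails with negligible probability.

**The value and gradient.** By (T), $|\langle\xi,Q_j\rangle|\le\theta^{1/4}/2$ except with probability $N\tau+2e^{-cn\sqrt{\ln n}}$. A $1/4$-net of at most $9^n$ vectors gives $|\Phi_a^*Q_j|\le\theta^{1/4}$.

**The map $B_j$.** An increment of $\langle\xi',B_i\xi\rangle$ has the form $\langle\xi',(\bar R-R_b)f\rangle$, where $b=a_{i+1}$ and $f$ is predictable with $|f|\le2$. Declare a jump if $|\Phi_b^*\Gamma_i\xi'|>2\sqrt\delta$. Otherwise the increment is bounded by
$$
Cn/\Lambda+8\sqrt\delta\,|\Phi_b^*\Gamma_if|.
$$
By (5), the conditional second moments off the jumps have tiny sum. Apply (T) with $V=n^{-10}$ at level $n^{-2}$, over pairs from the same net. This gives $\|\Phi_a^*B_j\Phi_a-I\|\le2n^{-2}$.

**The projection $\Pi_j$.** Consider the bilinear map $\beta(f,g)=\mathcal M(fg^*)\xi$. By Lemma A.2 and (5),
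$$
\begin{aligned}
\|\beta\|_{\rm HS}^2&=\Lambda^2\iint\operatorname{tr}(X_bX_{b'})\langle X_b\xi,X_{b'}\xi\rangle\,d\sigma\,d\sigma\\
&\le\delta\Lambda^2\iint\operatorname{tr}(X_bX_{b'})|\Phi_b^*\xi|^2\,d\sigma\,d\sigma+n\Lambda^2\tau\ \le\ Cn^3\delta=:\kappa^2 .
\end{aligned}
$$
With $y=y_{i+1}$, the increment of $\mathcal E_i\xi$ is
$$
\beta(Q_i,y)+\beta(y,Q_i)+\big(\beta(y,y)-\mathbb E_i\beta(y,y)\big).
$$
By (M), the maps $\beta(Q_i,\cdot)$ and $\beta(\cdot,Q_i)$ have Hilbert–Schmidt norm at most $n^4\kappa$ at all times. A second application of (M) bounds the sums of the first two terms by $n^8\kappa$ each.

Also, $|\beta(y,y)|\le4\kappa$ and $\mathbb E_i|\beta(y,y)|^2\le8\kappa^2/\Lambda$. So (6) bounds the third sum by $n^4\kappa$. Letting $\xi$ run over an orthonormal basis shows that $\|(I-\Pi_j)\Phi_a\|\le\|\mathcal E_j\Phi_a\|/\theta$ is tiny.

These estimates imply that $a$ is admissible at time $j$. Since $a_{j+1}$ is independent of the past and $N\le e^{Cn}$, w.h.p. every sample is admissible. Then $V_N$ has codimension $Nn$, proving assertion 1. The polynomial $Q=Q_N$ has value $1$ and zero gradient at every sample.

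### C.4 The Shape of the Discriminator

Extend functions on $S$ homogeneously with degree zero. A *jet* of order $r\le3$ is a functional
$$
\xi(f)=t^{-r/2}\partial_{v_1}\cdots\partial_{v_r}f(x),\qquad x,v_1,\dots,v_r\in S .
$$
Its squared norm is $t^{-r}$ times a derivative of order $2r$ of $\rho(\cos\angle(x,x'))$ at $x'=x$. The cosine has zero gradient there, so only $\rho^{(l)}(1)$ with $l\le r$ occur in the chain rule. By (3), $|\xi|\le C$.

**Uniform bounds.** For a plane rotation $O_\phi$, the function $\phi\mapsto\xi(Q\circ O_\phi)$ is a trigonometric polynomial of degree at most $t$. By Bernstein's inequality for its derivative, restricting $x$ to an angular $1/(2t)$-net reduces the supremum of the order-$r$ jets of $Q$ by at most a factor of two. Restricting the directions to a $1/6$-net loses at most another factor of two.

There remain $e^{O(h)}$ jets. Apply (T) with a large constant level, allowing a large constant number of jumps. It follows that w.h.p. all jets of $Q$ are bounded by $C$.

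Consequently, jets of order at most two of $Q$, and of each $k_a$, change by $O(\theta)$ when $x$ moves by $\theta/\sqrt t$ and the directions move by $\theta$.

**Away from the samples.** Fix $z'\in(\sqrt\alpha,z)$. Take a $\theta/\sqrt t$-net of $S$ with at most $e^{h+o(h)}$ points. At each net point, the non-jump increments of $Q$ sum to more than $z'$ with probability at most $2e^{-(1-o(1))(z')^2h/\alpha}$. Two jumps occur with probability at most $e^{-2h+o(h)}$.

A union bound excludes both events, and (9) controls a single jump. Thus w.h.p.
$$
Q(x)\le z'+\max_i|\rho(x\cdot a_i)|+o(1)\qquad\text{for all }x\in S.
$$
By (3), there is a constant $r_0$ such that $Q(x)<z$ unless $t(1-(x\cdot a_i)^2)<r_0^2$ for some $i$.

**Near the samples.** The last inequality defines two caps around $\pm a_i$. At the mesh above, their jets of order at most two have a net of size $e^{O(n\ln\ln n)}$, depending only on $a_i$.

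Conditionally on $a_i$, the $y_j$ with $j\ne i$ remain martingale differences with the same bounds. By (T), each net jet satisfies $|\xi(Q-y_i)|\le\theta^{1/4}$ except with probability $N\tau+2e^{-cn\sqrt{\ln n}}$. Take a union bound over these jets and over $i$, and use (9). Then w.h.p. all jets of order at most two of $Q-k_{a_i}$ are $o(1)$ on these caps.

The value and gradient of $Q-k_{a_i}$ vanish at $a_i$. For unit $v\perp a_i$, Taylor's theorem and (3) give
$$
Q(a_i+sv/\sqrt t)\le1-cs^2+o(1)s^2
$$
throughout the cap around $a_i$. On the opposite cap, use evenness or (4). This proves Proposition C.1. ∎

## D Construction of the Generator

Here $(\Omega,\sigma)$ is any probability space, and $W$ is a finite-dimensional space of mean-zero functions. For a number $\Lambda\le e^{Cn}$, give $W$ the norm $|f|^2=\Lambda\int f^2$. Let $k_x$ represent evaluation at $x$, so that $\int k_x=0$ and $\int k_xk_x^*=I/\Lambda$. Put
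$$
\rho(x,y)=\langle k_x,k_y\rangle,\qquad A(x)=\Lambda\int\rho(x,y)\,k_y\otimes k_y\,d\sigma(y).
$$
All tensor norms are Hilbert–Schmidt norms.

**Proposition D.1.** *Suppose that, for every $x$,*
$$
|k_x|\le1,\qquad\sigma\{y:|\rho(x,y)|>\delta\}\le\tau,\qquad\|A(x)\|^2\le n^3\int\|A\|^2d\sigma .\tag{10}
$$
*Fix $u>1$. Let $a_1,\dots,a_N$ be independent with law $\sigma$, where $N\le\Lambda$ and $\limsup u^2\Lambda/(2hN)<1$. Then w.h.p. every nonnegative $P\in\mathbb R\oplus W$ satisfies*
$$
\frac1N\sum_iP(a_i)\ge\Big(1-\frac1u-o(1)\Big)\int P\,d\sigma .
$$

### D.1 A Stopped Product

Put $\eta=u\Lambda/N\le2h$. Choose a fixed $s\in(0,1/3)$ such that $N\eta^2/\Lambda\le2h(1-3s)$ for large $n$, and let $U=e^{(1-s)h}$. Starting from $F_0=1$, define
$$
F_{j+1}(x)=F_j(x)\Big(1+\eta\rho(x,a_{j+1})\,\mathbf 1\{F_j(x)\le U,\ |\rho(x,a_{j+1})|\le\delta\}\Big).
$$
Then $0<F_j\le2U$. The relative increment $Y$ is tiny, with $|\mathbb E_jY|\le\eta\tau$ and $\mathbb E_jY^2\le\eta^2/\Lambda$. Expanding $(1+Y)^{1+s}$ to second order gives
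$$
\mathbb EF_N(x)^{1+s}\le\exp\big(s(1+s)(1-3s)h+o(h)\big).
$$
Therefore
$$
\mathbb E[F_N\mathbf 1_{F_N>U}]\le U^{-s}\,\mathbb EF_N^{1+s}\le e^{-s^2h}.
$$
By Markov's inequality, $\int F_N\mathbf 1_{F_N>U}$ is w.h.p. negligible. So is $U\tau$. A value above $U$ never changes again, so w.h.p. for all $j$,
$$
F_{j+1}=F_j+\eta F_j\,\rho(\cdot,a_{j+1})+e_j,\qquad\|e_j\|_{L^1}\text{ negligible.}\tag{11}
$$

### D.2 Tracking the Moments

For $0\le r\le3$, define
$$
M_j^r(x)=\Lambda\int\rho(x,y)\,k_y^{\otimes r}F_j(y)\,d\sigma(y).
$$
By (11), for $r\le2$,
$$
M_{j+1}^r=M_j^r+\eta M_j^{r+1}k_{a_{j+1}}+\text{negligible}.\tag{12}
$$
Initially $M_0^0=0$, $M_0^1=k_x$ and $M_0^2=A(x)$. Moreover,
$$
\int\|A\|^2=\Lambda\iint\rho^3\le\delta+\Lambda\tau .
$$
So (10) gives $\|A(x)\|\le\kappa:=n^2\sqrt\delta$.

For each $x$, apply (M) with increments $k_{a_{j+1}}$ to the maps $M_j^3$, $M_j^2$ and $M_j^1-k_x$. Use the thresholds $\kappa$, $n^6\kappa$ and $n^{12}\kappa$, respectively. Let $Z$ be the set of $x$ where one of these implications fails. By Fubini's theorem and Markov's inequality, w.h.p. $\sigma(Z)\le e^{-n^2}$.

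We claim that, for all $j$ and all $x\notin Z$,
$$
\begin{gathered}
\|M_j^3\|\le\kappa,\qquad\|M_j^2\|\le n^6\kappa,\qquad|M_j^1-k_x|\le n^{12}\kappa,\\
\Big|M_j^0-\eta\sum_{i\le j}\rho(x,a_i)\Big|\le n^{18}\kappa .
\end{gathered}\tag{13}
$$
Assume these bounds at all earlier times. Since $\eta n^4=o(n^6)$, (12) and (M) give the last three at time $j$. In particular, for $x\notin Z$,
$$
\Lambda\int\rho(x,y)^2F_j(y)\,d\sigma(y)=\langle k_x,M_j^1(x)\rangle\le2 .
$$
For $y\notin Z$ it follows that $\Lambda\int|\rho(y,\cdot)|^3F_j\le2\delta+2\Lambda U\tau\le3\delta$.

Expand $\|M_j^3(x)\|^2$ and use $2|\rho(x,y)\rho(x,y')|\le\rho(x,y)^2+\rho(x,y')^2$. This yields
$$
\begin{aligned}
\|M_j^3(x)\|^2&\le\Lambda^2\iint\rho(x,y)^2|\rho(y,y')|^3F_j(y)F_j(y')\,d\sigma\,d\sigma\\
&\le6\delta+4\Lambda^2U^2\sigma(Z)\le\kappa^2 ,
\end{aligned}
$$
which closes the induction.

The total mass is controlled similarly. By (11), its increment is $\eta\langle\int k_yF_j,k_{a_{j+1}}\rangle$, up to a negligible error. While $\int F_j\le2$,
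$$
\Big|\int k_yF_j\Big|^2=\iint\rho(y,y')F_j(y)F_j(y')\le4\delta+4U\tau\le\kappa^2.
$$
So (M) and induction give $\int F_N\le1+n^6\kappa$ w.h.p.

### D.3 Testing Against Nonnegative Functions

None of the preceding events depends on $P$. Let $P\ge0$ have integral one. The reproducing formula gives $\Lambda\int\rho(x,y)P(x)\,d\sigma(x)=P(y)-1$, and hence $P\le1+\Lambda$.

Integrate the last bound in (13) against $P$. The contribution of $Z$ is negligible, so
$$
u\Big(\frac1N\sum_iP(a_i)-1\Big)=\int PM_N^0+o(1)=\int(P-1)F_N+o(1)\ge-1-o(1).
$$
This proves Proposition D.1. ∎

## E Optimality of the Threshold

### E.1 Proof of Proposition 2.1

If a moment differs, take $D$ to be a multiple of the corresponding polynomial. The penalty vanishes and the loss is unbounded below.

If all moments agree, the linear term is well defined on the Beppo-Levi space modulo $\mathcal P^n_{m-1}$. This is a Hilbert space under $\|\nabla^mD\|_{L^2}$. For $2m>n$, the linear term is bounded by the Poincaré and Sobolev inequalities on a convex body in $\mathcal X$ containing the supports. The Riesz representation theorem gives a minimizer. ∎

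### E.2 Nonnegative Forms

*Proof of Theorem 3.3.* Forms of degree $t$ restrict bijectively to $\mathbb R\oplus W$, with $W$ even. Below the threshold, apply Proposition C.1 with $z=1$ and extend $1-Q$ to a form of degree $t$.

Above the threshold, discard samples if necessary so that $N\le\Lambda$, and apply Proposition D.1. Conditions (10) hold by Lemma A.2 and because $\|A(x)\|$ is constant by rotational symmetry. ∎

**Lemma E.1.** *Suppose that the conclusions of Proposition C.1 hold with $W$ even and $z=1$. For any points $x_i=r_ia_i$ with $r_i>0$, some nonnegative polynomial of degree at most $t$ on $\mathbb R^n$ has zero set exactly $\{x_i\}$.*

*Proof.* Let $P$ be the degree-$t$ form extending $1-Q$. By assertion 1 and Euler's identity, full gradients of degree-$t$ forms can be prescribed freely at the $x_i$. Taking a partial derivative of a suitable form gives a form $g_1$ of degree $t-1$ with all $g_1(x_i)=1$. Choose a form $g_2$ of degree $t$ with $(t-1)\nabla g_2(x_i)=t\nabla g_1(x_i)$. Euler's identity gives $g_2(x_i)=1$.

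The polynomial $g=1-tg_1+(t-1)g_2$ vanishes with its gradient at each $x_i$. Also,
$$
g(sx_i)=1-ts^{t-1}+(t-1)s^t
$$
is positive for $s\ne1$ and has positive second derivative at $s=1$.

The Hessian of $P$ at $x_i$ is positive semidefinite with kernel $\mathbb Rx_i$. For some $\epsilon_0>0$, the Hessian of $P+\epsilon_0g$ is therefore positive definite at every $x_i$. This polynomial is positive on punctured neighborhoods of the $x_i$. Since $P\ge0$, so is $P+\epsilon g$ for all $0<\epsilon\le\epsilon_0$.

Homogenize both polynomials to degree $t$. On the compact complement of these neighborhoods in $\mathbb{RP}^n$, we have $g>0$ wherever $P=0$. Thus $P+\epsilon g>0$ there for small $\epsilon$. ∎

### E.3 Proof of Theorem 3.1

Let $t=m-1$. Every feasible generator is supported on $S$, because it integrates $(|x|^2-1)^2$ to zero.

By the M. Riesz extension theorem, $\hat p_N-wp_d$ agrees on $\mathcal P^n_{m-1}$ with a positive measure on $S$ exactly when it is nonnegative on all such polynomials that are nonnegative on $S$. Hence
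$$
w_N=\min\{\mathbb E_{\hat p_N}[P]:\ P\in\mathcal P^n_{m-1},\ P|_S\ge0,\ \mathbb E_{p_d}[P]=1\}.\tag{14}
$$

By passing to subsequences, it suffices to treat three cases: $t$ is odd, $t/n$ is bounded below, or $t$ is even and $t=o(n)$. Use the full space $W$ in the first two cases and the even space in the third. In every case, $\Lambda\sim L$ and Proposition C.1 applies.

For (a), take $z=1$. A memorizer is given by $1-Q$ in the first two cases and by Lemma E.1 in the third. A feasible generator integrates it to zero, so is supported on the samples. Assertion 1 then forces all its weights to equal $1/N$.

For (b), substitute $P=1-Q/z$ in (14). This gives $w_N\le1-1/z$ w.h.p. for every $z>\sqrt\alpha$. Proposition D.1, applied to the full space, gives $w_N\ge1-1/u-o(1)$ for every $1<u<\sqrt\alpha$. These bounds prove the limit. If only $\liminf N/N_*>1$ is assumed, apply Proposition D.1 to a subsample to exclude memorizers. ∎

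### E.4 Proof of Theorem 3.2

By affine invariance, take $p_d$ to be standard Gaussian. The directions of the samples are uniform, and $\binom{n+t-1}{t}=\binom{n+t}{t}/(1+t/n)$. Part (a) follows from Proposition C.1 and Lemma E.1, as above.

For (b), write $a=x/|x|$ and $v=n/|x|^2$. Choose a constant $r_1$ such that the shell $\Omega=\{|v-1|\le r_1/\sqrt n\}$ has probability at least $1-\epsilon/4$ for large $n$. Let $\sigma$ be the Gaussian conditioned on $\Omega$. Then $a$ is uniform and independent of $v$. By Stirling's formula for the $\chi^2_n$ density, the law of $v$ is within constant factors of uniform on its interval.

Harmonic decomposition gives
$$
\widetilde W=\{v^{t/2}P:\deg P\le t\}=\bigoplus_{j=0}^t\mathcal Y_j\otimes\mathcal R_j .
$$
Here $\mathcal R_j$ consists of the polynomials in $v$ of degree at most $\lfloor(t-j)/2\rfloor$, multiplied by $\sqrt v$ when $t-j$ is odd. The space $\widetilde W$ contains the constants. Let $W$ be its mean-zero part.

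Expansion in Legendre polynomials shows that a polynomial $f$ of degree $l$ in $v$ satisfies
$$
\|f\|_\infty^2\le C(l+1)^2\int f^2d\sigma.\tag{15}
$$
The reproducing kernel $K_j$ of $\mathcal R_j$ is therefore bounded by $C(t-j+1)^2$, and $K_t=1$. Put
$$
\Lambda=d_t+C\sum_{j<t}(t-j+1)^2d_j\le(1+C'm/n)\binom{n+t}{t},
$$
where the inequality follows from (2). The kernel of $W$ is
$$
\rho(x,x')=\frac1\Lambda\Big(\sum_jd_jG_{j,n}(a\cdot a')K_j(v,v')-1\Big).
$$
Thus $|k_x|\le1$. The proof of Lemma A.1 gives $|\rho|\le Ce^{-ct(1-(a\cdot a')^2)}$, so (1) yields the second condition in (10).

The function $\|A(x)\|^2$ is rotation invariant, and is a linear combination of products of two elements of $\widetilde W$. Averaging over $a$ leaves only products from the same $\mathcal R_j$. It is therefore a nonnegative polynomial in $v$ of degree at most $t$. By (15), its supremum is at most $C(t+1)^2$ times its mean. This verifies the third condition.

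Under the hypothesis of (b), w.h.p. at least $\lceil(1+\epsilon/4)\Lambda/(2h)\rceil$ samples lie in $\Omega$. Apply Proposition D.1 to that many of them. Since a nonnegative polynomial has even degree, no nonzero nonnegative element of $\mathcal P^n_{m-1}$ vanishes on all samples.

Finally, consider the convex cone of moment vectors of nonnegative smooth functions with compact support. If it omitted the empirical moment vector, a separating hyperplane would give a nonzero nonnegative $P\in\mathcal P^n_{m-1}$ with $\mathbb E_{\hat p_N}[P]\le0$. We have just excluded such a polynomial. Hence a feasible generator with a smooth density exists. ∎
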